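# A Short Proof for Top-K Search with Erroneous Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $N$ items with a hidden ranking, and one possibly erroneous comparison for each pair, a theorem of Eriksson states that the top $O(\log N)$ items can be found with $O(N\log^2 N)$ adaptively chosen comparisons. We give a short proof of this theorem, including its explicit bounds. The algorithm repeatedly discards the items that lose too often to a random sample of the survivors. A count of losses can only grow when opponents are added, so the analysis reduces to Chernoff's bound on sets fixed in advance. The proof needs only $O(N\log N)$ comparisons, bounds the rank of every returned item, and allows the error probability to depend on the pair.

## 1 Introduction

Consider $N$ items with an unknown ranking, from which we want to extract the best few by comparing pairs. Each comparison is wrong with probability at most $q$, and repeating a query returns the same answer. This is the situation when comparisons come from a fixed computation, or from a judge who does not change their mind. Eriksson [1, Theorem 4.2] treats this problem by repeated pruning. Each round samples candidate voters, screens out those near either end of the ranking, and takes a majority vote among the rest.

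The difficulty in analyzing any such method is that the survivors of a round were selected by the comparisons themselves, so the errors among them need not remain independent. The proof in [1] analyzes one round in four propositions and then iterates, without addressing this dependence.

We remove the screening stage and the dependence together. Write $T_n$ for the true top-$n$ items. If the survivors contain $T_{n/2}$ and lie inside $T_n$, then an item's number of losses to the survivors lies between its numbers of losses to these two fixed sets. When $q\le 1/6$, these crude bounds already separate the top quarter of $T_n$ from its bottom half. The same containment therefore holds in the next round with $n$ halved.

### 1.1 Related Work

Sorting without resampling was introduced by Braverman and Mossel [2], and faster algorithms were given by Klein et al. [3] and Geissmann et al. [4, 5]. These place every item within $O(\log N)$ positions of its rank, so they also solve top-$O(\log N)$ search, but they need the machinery for sorting the whole list. Shrinking a scale geometrically while counting errors on fixed intervals of the true ranking is an idea from this literature; see in particular [4]. Addanki, Galhotra and Saha [6] discard items by thresholding their scores against a random sample, and find an item of rank $O(\log^2 N)$.

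The closest work is by Haddadan and Gao [7]. They also sample and eliminate in a single stage, and they handle the dependence by comparing the survivors with true top sets. Their Theorem 2 carries two invariants: containment between two top sets, and a small symmetric difference from a third. These are used to bound the bias that selection introduces into the estimated scores. Their method covers every constant $q<1/2$ under strong stochastic transitivity, which ours does not.

Our contribution is the observation that, in the noise range of [1], containment alone suffices if raw loss counts are tested against a threshold fixed in advance. No symmetric difference or bias has to be estimated.

### 1.2 Paper Organization

Section 2 gives the model and the statement from [1]. Section 3 contains the algorithm and the complete short proof, and Section 4 concludes. The Appendix is a separate supplement that proves the guarantee for the two-stage algorithm of [1] itself.

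## 2 Top-K Search and Notation

Let $\mathbf X$ be a set of $N$ items, where item $x$ has rank $\pi_x$, rank $1$ is best, and there are no ties. Logarithms are natural, and $0<\alpha<1$ is the permitted failure probability.

**Definition 1.** *For real $r>0$, the **top-$r$ items** are $T_r=\{x\in\mathbf X:\pi_x\le r\}$.*

**Definition 2.** *The **comparison matrix** has $c_{x,y}=1$ if $x$ is reported to rank above $y$, and $c_{x,y}=0$ otherwise, with $c_{x,x}=0$. Each unordered pair has one report. The reports are independent, and each is wrong with probability at most $q$.*

**Definition 3.** *The **loss count** of an item $x$ against a set $A$ is $L(x,A)=\sum_{y\in A}c_{y,x}$.*

Loss counts are monotone:
$$A\subseteq B\quad\Longrightarrow\quad L(x,A)\le L(x,B).\tag{1}$$

We use Chernoff's bound in the following form [8, Chapter 1]. If $Z$ is a sum of independent $\{0,1\}$ variables and $0<\delta\le1$, then
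$$\begin{aligned}P(Z\ge(1+\delta)\mu)&\le e^{-\delta^2\mu/3}&&\text{if }\mathbb EZ\le\mu,\\ P(Z\le(1-\delta)\mu)&\le e^{-\delta^2\mu/2}&&\text{if }\mathbb EZ\ge\mu.\end{aligned}\tag{2}$$

Theorem 4.2 of [1] states that, for $N$ large enough, the top-$K$ items are found with probability at least $1-\alpha$ using at most $Q$ comparisons, where
$$K=\max\left\{\frac{4\log N}{\alpha\log\frac87},\ 64\log\left(\frac{4\log N}{\alpha\log\frac87}\right)+2\log64-2\right\},\qquad Q=\frac{16(\frac12-q)^{-2}+32}{\alpha\log\frac87}\,N\log^2N.$$
Its hypothesis on $q$ implies $q\le (N/8)/(\frac34N+1)<1/6$. We assume only $q\le1/6$.

Here "found" cannot mean that the output equals $T_K$. Suppose every pair errs with probability exactly $q$, and exchange the last item inside $T_K$ with the first item outside it. This changes the likelihood of any comparison matrix by a factor of at most $(1-q)/q$. An algorithm that is exactly right with probability at least $\beta$ under both rankings therefore has $1-\beta\ge\beta q/(1-q)$, that is, $\beta\le1-q$.

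The algorithm of [1] prunes until at most $K$ items remain, and each round is claimed to retain the best eighth of its input. Its guarantee is thus a set of at most $K$ items that contains $T_{K/8}$. We prove a stronger form of this guarantee, and also a version whose output contains all of $T_K$.

## 3 Top-K Search Using Repeated Halving

Algorithm 1 maintains a set $S$ of survivors and a scale $n$. The scales and thresholds do not depend on the observed comparisons.

---

**Algorithm 1 - HALVINGSEARCH$(\mathbf X,k,\alpha)$**

**Given:** A set $\mathbf X$ of $N$ items, a positive integer $k$, and a failure probability $\alpha$.

**Method:**

1. Set $S=\mathbf X$ and $m=3000\log(8N/\alpha)$. Let $n$ be the first of $k,2k,4k,\dots$ that is at least $N$.
2. While $n>k$:

   (a) Set $s=\min\{n,m\}$. Put each item of $S$ into a voting set $V$ independently with probability $s/n$.

   (b) Compare every item of $S$ with every voter, and replace $S$ by $\{x\in S: L(x,V)<2s/5\}$.

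   (c) Replace $n$ by $n/2$.

**Output:** The set $S$.

---

**Theorem 3.1.** *Let $q\le1/6$ and $k\ge3000\log(12000/\alpha)$. With probability at least $1-\alpha$, HALVINGSEARCH uses at most $24000\,N\log(8N/\alpha)$ comparisons and returns a set $S$ with*
$$T_{k/2}\subseteq S\subseteq T_k.$$

*Proof.* The rounds have scales $n\in\{2k,4k,\dots\}$ with $n<2N$. These scales sum to less than $4N$, and each has $|T_{n/2}|=n/2$.

For each round, toss the sampling coins in advance for all $N$ items, and let $R$ be the set selected. Then $R$ is independent of the comparison matrix, and that round's voting set is $V=R\cap S$. We ask that in every round

- (i) $L(x,R\cap T_n)<2s/5$ for each $x\in T_{n/4}$;
- (ii) $L(x,R\cap T_{n/2})>2s/5$ for each $x\in T_n\setminus T_{n/2}$;
- (iii) $|R\cap T_n|<2s$.

*These conditions hold with probability at least $1-\alpha$.* None of them mentions $S$, and each left side is a sum of independent $\{0,1\}$ variables. In (i), at most $n/4$ items rank above $x$, so the mean is at most $\frac sn\left(\frac n4+\frac16\cdot\frac{3n}4\right)=\frac{3s}8$. In (ii), all of $T_{n/2}$ ranks above $x$, so the mean is at least $\frac sn\cdot\frac56\cdot\frac n2=\frac{5s}{12}$. In (iii), the mean is at most $s$.

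By (2), with $\delta=\frac1{15},\frac1{25},1$ respectively, each inequality fails with probability at most $e^{-s/3000}$. A round has at most $3n/4+1\le n$ inequalities. Using $te^{-t}\le e^{-t/2}$, the total failure probability is at most
$$\sum_n n\left(e^{-m/3000}+e^{-n/3000}\right)\le4Ne^{-m/3000}+3000\sum_{i\ge1}e^{-ik/3000}\le\frac\alpha2+\frac\alpha2.$$

*These conditions imply the result.* We show by induction that
$$T_{n/2}\subseteq S\subseteq T_n.\tag{3}$$
This holds at the start, when $S=\mathbf X=T_n$. If it holds at the beginning of a round, then (1) gives
$$L(x,R\cap T_{n/2})\le L(x,V)\le L(x,R\cap T_n).$$
By (i), every item of $T_{n/4}$ is kept. By (ii), every survivor outside $T_{n/2}$ is discarded. This is (3) for the scale $n/2$, and the algorithm stops at $n=k$.

Finally, by (3) and (iii), a round uses at most $|S||V|\le2nm$ comparisons. The total is at most $8Nm$. □

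### 3.1 Recovering Eriksson's Bounds

The explicit bounds of [1] follow by substitution.

**Theorem 3.2.** *Let $q\le1/6$, and let $N$ exceed an absolute constant. Each of the following holds with probability at least $1-\alpha$, using at most $Q$ comparisons.*

1. *With $k=\lfloor K\rfloor$, HALVINGSEARCH returns only top-$K$ items, including all the top-$\lfloor K\rfloor/2$ items.*
2. *With $k=2\lfloor K\rfloor$, it returns all the top-$K$ items, and only top-$2K$ items.*

*Proof.* We have $K\ge29(\log N)/\alpha$ and $Q\ge700N(\log^2N)/\alpha$. Also, $\log(A/\alpha)\le(\log A)/\alpha$ for $A\ge e$. Hence Theorem 3.1 applies once $\lfloor K\rfloor\ge28200/\alpha$, and its comparison count is at most $Q$ once $24000\log(8N)\le700\log^2N$. Both conditions hold when $\log N\ge1000$. □

This completes the short proof. The statement in [1] also names a particular algorithm, ROBUSTADAPTIVESEARCH, in which the number of candidate voters is specified only by a lower bound. For completeness, we verify that algorithm too, with an admissible choice of this number and under the i.i.d. error model of [1].

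**Theorem 3.3.** *Suppose all pairs err with the same probability $\rho\le q\le1/6$, and let $N$ exceed an absolute constant. Run ROBUSTADAPTIVESEARCH with $\min\{n,\lceil\log^2N\rceil\}$ candidate voters when $n$ items remain. With probability at least $1-\alpha$, it uses at most $Q$ comparisons and returns a set $S$ with $|S|\le K$ and $T_{K/3}\subseteq S\subseteq T_{1.1K}$.*

*Proof.* See the Appendix. □

## 4 Conclusions

In the noise range of [1], top-$K$ search needs neither screened voters nor an estimate of selection bias. Monotonicity replaces the survivors by two fixed sets, and Chernoff's bound applies to those. We have not optimized the constants, and the resulting threshold on $N$ in Theorem 3.2 is very large. For general $q$, the two bounds on the means are $(1+3q)s/4$ and $(1-q)s/2$, and they cross at $q=1/5$. It would be interesting to find an equally short argument for every $q<1/2$.

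## 5 Appendix

### 5.1 Proof of Theorem 3.3

Label the items by their ranks, and define the score
$$\sigma(x,A)=\frac1{1-2\rho}\sum_{y\in A}\left(c_{x,y}-\tfrac12\right),\qquad\text{where }\tfrac23\le1-2\rho\le1.$$

While $n=|S|>K$, the algorithm of [1] draws $M$ candidates from $S$ without replacement. The voters $V$ are the candidates with between $n/4$ and $3n/4$ wins in $S$. Equivalently, they are the candidates that lie in
$$E=\{x\in S:|\sigma(x,S)|\le h\},\qquad h=\frac n{4(1-2\rho)}.$$
An item $x$ is kept if it beats at least half of the voters, that is, if $\sigma(x,V)\ge0$. The lower bound on $M$ required in [1] is at most $176\log n$, so $M=\min\{n,\lceil\log^2N\rceil\}$ is admissible for large $N$.

We may assume $K<N$, since otherwise no round is run and the claim is trivial. Every round has $n>K\ge29\log N$. All $o(\cdot)$ terms below are as $N\to\infty$, uniformly in the round, the item, $\rho$ and $\alpha$. We use two events.

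- (A) For every integer $n>K$, item $x\le2n$, and interval of items $J\subseteq[1,2n]$, the number of wrong reports between $x$ and $J$ is within $n^{2/3}$ of its mean.
- (B) In each of the first $N$ rounds, every $x\in S$ satisfies $\left|\frac nM\sigma(x,V)-\sigma(x,E)\right|\le3n/\sqrt{\log N}$.

Hoeffding's inequality [9] states that a sum of $j$ variables with values in an interval of length one deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/j}$. It holds both for independent variables and for sampling without replacement.

Thus (A) fails with probability at most $\sum_{n>K}2(2n)^3e^{-n^{1/3}}\le1/K$. For (B), condition on the whole comparison matrix and on the earlier rounds, which fixes $S$ and $E$. If $M=n$ there is no sampling error. Otherwise, apply the inequality to the sampled values of $\mathbf 1(y\in E)(c_{x,y}-\frac12)$ with $t=2M/\sqrt{\log N}$. This gives failure probability at most $2N^{-8}$ for each item and round. Both events therefore hold except with probability $1/K+2N^{-6}\le2/K\le\alpha$. Assume that they do.

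We maintain the invariant
$$T_a\subseteq S\subseteq T_{1.05a}\quad\text{for some real }a\le N.\tag{4}$$
It holds initially with $a=N$, and it implies $a-1\le n\le1.05a$. One lemma handles both stages of a round.

**Lemma 1.** *Assume (4), and let $0\le u\le v\le a$. Suppose $A\subseteq S$ consists of all items in $[u,v]$, a set $B_1\subseteq[u-w_1,u)$, and a set $B_2\subseteq(v,v+w_2]$, where $w=w_1+w_2\ge0.04a$. Then there is a number $z$ with $|z-\frac{u+v}2|\le w$ such that, for all $x\in S$,*
$$\begin{aligned}\sigma(x,A)&\ge\tfrac{v-u}2-w-o(a)&&\text{if }x<u,\\ |\sigma(x,A)-(z-x)|&\le\tfrac w8+o(a)&&\text{if }u\le x\le v,\\ \sigma(x,A)&\le-\tfrac{v-u}2+w+o(a)&&\text{if }x>v.\end{aligned}$$

*Proof.* Apply (A) to the parts of $[u,v]$ on either side of $x$. Up to $o(a)$, the items of $[u,v]$ contribute $\frac{v-u}2$, $\frac{u+v}2-x$ and $-\frac{v-u}2$ to the score in the three cases. The other items contribute at most $\frac34(|B_1|+|B_2|)\le w$ in absolute value. This proves the first and third claims.

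For $u\le x\le v$, the other items contribute exactly
$$\frac{\frac12(|B_2|-|B_1|)+e_1-e_2}{1-2\rho},$$
where $e_i$ counts the wrong reports between $x$ and $B_i$. Applying (A) to the interval containing $B_i$ gives $0\le e_i\le\rho w_i+o(a)$. Let $d$ be the displayed expression with each $e_i$ replaced by $\rho w_i/2$. Then $d$ does not depend on $x$, and $|d|\le\frac34w+O(1)\le w$. The replacement changes the expression by at most $\frac{\rho w}{2(1-2\rho)}+o(a)\le\frac w8+o(a)$. Take $z=\frac{u+v}2+d$. □

*Screening.* Apply Lemma 1 to $A=S$, with $[u,v]=[0,a]$ and $w=0.05a$. It gives $z\in[0.45a,0.55a]$. Since $0.24a\le h\le0.4a$, no item beyond $a$ lies in $E$. Every item $x\le a$ has score within $0.01a$ of $z-x$. Hence $E$ contains all items with $|x-z|\le h-0.01a$, and only items with $|x-z|\le h+0.01a$. Both of these intervals lie inside $[0,a]$.

*Voting.* Apply Lemma 1 to $A=E$, with $[u,v]$ the smaller of these intervals and $w=0.04a$. It gives $z'$ with $|z'-z|\le0.04a$, so $z'\in[u,v]$ and $z'\in[0.41a,0.59a]$. The score $\sigma(x,E)$ is at least $0.18a$ for $x<u$, at most $-0.18a$ for $x>v$, and within $0.005a+o(a)$ of $z'-x$ in between. By (B), the round keeps every $x\le z'-0.01a$ and discards every $x>z'+0.01a$.

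Put $a'=z'-0.01a\ge0.4a$. Then $z'+0.01a\le1.05a'$, so (4) holds for the new survivors with $a'$ in place of $a$. Their number is at most $0.6a\le2n/3$.

The algorithm therefore stops within $N$ rounds. A round uses at most $nM$ comparisons, so the total is at most $3N\lceil\log^2N\rceil\le Q$. In the last round, $a'\ge0.4n/1.05>K/3$. The output has at most $K$ items and contains $T_{a'}$, so $a'\le K+1$. Now (4) gives $T_{K/3}\subseteq S\subseteq T_{1.1K}$. □
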